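# Optimal Limits on the Gaussian Regime and the Tails of Linear Statistics in Chaotic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, at leading order $N^2$, the large deviations of all continuous linear statistics of a chaotic cavity with two ideal $N$-channel leads. For statistics of finite variance we find the optimal lower bound on the sum of two values of the rate function, given their separation and the variance. The bound is Gaussian up to the level $7\zeta(3)/\pi^2$, is strictly larger beyond it, and is attained at every level. Hence no Gaussian window centred at the mean reaches probabilities below $\exp[-7\zeta(3)\beta N^2/2\pi^2]$. We also characterize the functions that occur as a single tail. Transitions of every order at least two are possible, but for statistics smoother than $C^3$ the Gaussian regime ends with a transition of order at most three.

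---

Transport through a quantum dot with chaotic dynamics varies from sample to sample, so its observables are random variables [1]. When the dot is attached to two ideal leads with $N$ channels each, many of them are *linear statistics* $A=\sum_{i=1}^N a(T_i)$ of the transmission eigenvalues $T_i\in[0,1]$. The conductance $G$ has $a(T)=T$, and the shot noise $P$ has $a(T)=T(1-T)$.

Random matrix theory gives the $T_i$ a joint density proportional to $\prod_{j<k}|T_j-T_k|^\beta\prod_iT_i^{\beta/2-1}$, where $\beta>0$ is the Dyson index. For continuous $a$, the variable $A/N$ obeys a large deviation principle [2], which we abbreviate as

$$\mathrm{Prob}(A\simeq Nx)\approx e^{-\frac\beta2N^2\Psi(x)}.$$

The rate function $\Psi$ does not depend on $\beta$. Put $T=\cos^2(\theta/2)$ with $0\le\theta\le\pi$, and write

$$a\sim\bar a+\sum_{n\ge1}a_n\cos n\theta,\qquad V=V(a)=\frac12\sum_{n\ge1}na_n^2 .$$

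For smooth $a$ and large $N$, the mean of $A$ is $N\bar a$ and its variance is $V/\beta$ [1].

Vivo, Majumdar and Bohigas [3] computed $\Psi$ for $G$ and $P$. In both cases $\Psi$ is exactly quadratic in a window centred at the mean. At the ends of the window, where $\Psi=1/2$ for $G$ and $\Psi=1/4$ for $P$, the third derivative jumps. They noted that their method applies in principle to any $a$. It has since been carried out for further statistics [4], and a third-order transition is expected for generic $a$ [5]. Other orders have been found for unbounded statistics of Gaussian matrices [6]. These works treat one statistic, or one explicit family, at a time. The only bound in terms of $V$ that we know to hold for every $a$ is

$$\Psi(x)\ge(x-\bar a)^2/V,\tag{1}$$

the large-$N$ counterpart of a classical inequality for the unitary group [7].

In this Letter we determine how far the Gaussian window can be extended, and how much the transition can be weakened, by a different choice of $a$. The main result is that the two tails obstruct each other, so that (1) cannot be saturated far out on both sides. For $h>0$ define

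$$c_n=\frac{(1+\cosh h)\cosh nh}{\cosh2nh+\cosh h},\qquad q(h)=\frac h2+\sum_{n\ge1}c_n^2\,\frac{\tanh nh}{n}.$$

We will show that $q(h)$ increases strictly from

$$q_*=7\zeta(3)/\pi^2=0.8525\ldots$$

to infinity. Set $M(q)=q$ for $0\le q\le q_*$, and

$$M(q(h))=q(h)+\int_0^h\tanh^2(s/2)\,q'(s)\,ds .$$

**Theorem 1.** *For every continuous $a$ with $0<V<\infty$ and all real $x,x'$,*

$$\frac{\Psi(x)+\Psi(x')}2\ \ge\ M\!\left(\frac{(x-x')^2}{4V}\right).\tag{2}$$

*For every $q>0$, equality holds for some such $a$ and some $x,x'$ with $(x-x')^2=4Vq$. Moreover $M(q)=2q-\ln4+o(1)$ as $q\to\infty$.*

Inequality (1) gives only $q$ in place of $M(q)$, so (2) asymptotically doubles the exponent. In physical terms, two independent cavities have $|A-A'|\ge Nd$ with probability at most $\exp\{-\beta N^2[M(d^2/4V)+o(1)]\}$.

**Corollary.** *Suppose that $a$ is continuous and $\Psi(x)=c(x-\bar a)^2$ for $|x-\bar a|\le d$, with $c>0$. Then $cd^2\le7\zeta(3)/\pi^2$. This value is reached by*

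$$a_*=\sum_{j\ge0}\frac{(-1)^j\cos(2j+1)\theta}{(2j+1)^2}.$$

The depth $1/2$ found in [3] can therefore be raised to $0.8525\ldots$ and no further. A single tail is much less constrained. We state the result for the left tail; the right tail follows by changing the sign of $a$.

**Theorem 2.** *Let $m<\bar a$. A function $\psi$ on $(m,\bar a]$ is the restriction of the rate function of a continuous $a$ with minimum $m$ and mean $\bar a$ if and only if*

$$\psi(x)=\int_x^{\bar a}p(s)\,ds,$$

*where $p$ is convex on $(m,\bar a]$, positive on $(m,\bar a)$, and $p(\bar a)=0$.*

Thus no continuous statistic has a first-order transition inside its range. Nor can it have an exponential regime, such as the one proposed for $G$ in [8] and disputed in [3]. On the other hand, with $d=\bar a-x$, the choice $p=d+(d-d_0)_+^{\,\alpha-1}$ ends the Gaussian regime with a transition of any order $\alpha\ge2$. One can also have a transition of infinite order, a dense set of jumps of $\Psi''$, or one tail that is Gaussian to any prescribed depth.

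Weak transitions require rough statistics. Let $J(p)=\min_x[\Psi(x)+px]$ be the free energy of [3], and let $J_0(p)=\bar ap-Vp^2/4$ be its Gaussian form.

**Theorem 3.** *Let $a$ be nonconstant and in the Hölder class $C^r[0,1]$, where $r>1$ is not an integer. There are $p_c,c>0$ such that $J=J_0$ on $[0,p_c]$ and, for small $\epsilon>0$,*

$$(J-J_0)(p_c+\epsilon)\ge c\,\epsilon^{\max\{3,\ 2r/(r-1)\}} .$$

*For each such $r$ the exponent is optimal.*

In particular, for $r>3$ the free energy is never $C^3$ at $p_c$. The singularity found in [3] is the weakest with which a smooth statistic can leave the Gaussian regime.

The proofs draw on several earlier ideas. We use the two-point polarization of Baernstein and Taylor [9], whose rearrangement inequality would suffice for the Corollary alone. We also use displacement convexity [10], and the elliptic parametrization of the $O(n)$ matrix model by Eynard and Kristjansen [11]; our extremal state solves a hard-wall version of that model with $n=-2\cosh h$. The concavity of the chemical potential and the representation of a field by Green functions, both used for Theorem 2, go back to Buyarov and Rakhmanov [12]. Standard facts of potential theory are taken from [13], and "q.e." means outside a set of zero capacity.

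We begin with the Coulomb gas formulation. Write

$$U^\sigma(z)=-\int\ln|z-T|\,d\sigma(T),\qquad I(\sigma,\sigma')=\int U^\sigma d\sigma' .$$

Let $\omega=d\theta/\pi$ be the arcsine law, for which $U^\omega=\ln4$ on $[0,1]$. The expansion $-\ln|T-T'|=\ln4+\sum_{n\ge1}\frac2n\cos n\theta\cos n\theta'$ shows that a neutral charge $\sigma$ of finite energy satisfies

$$\|\sigma\|^2:=I(\sigma,\sigma)=\sum_{n\ge1}\frac2n\Big(\int\cos n\theta\,d\sigma\Big)^2 .$$

Consequently, for continuous $a$ (approximated by its Fejér means),

$$\Big(\int a\,d\sigma\Big)^2\le V(a)\|\sigma\|^2,\qquad V(U^\sigma)=\|\sigma\|^2.\tag{3}$$

The rate function is the following minimum over probability measures on $[0,1]$ [2]:

$$\Psi(x)=\min\Big\{\|\mu-\omega\|^2:\int a\,d\mu=x\Big\}.$$

This and (3) give (1). The trial measures $(1+\epsilon\sum_{n\le L}na_n\cos n\theta)\,\omega$, with $L$ arbitrarily large, then show that

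$$\lim_{x\to\bar a}\Psi(x)/(x-\bar a)^2=1/V,\tag{4}$$

also when $V=\infty$.

Theorem 1 concerns two gases at once. For probability measures $\mu,\nu$ of finite energy put

$$Q=\tfrac14\|\mu-\nu\|^2,\qquad\Delta=\|\tfrac12(\mu+\nu)-\omega\|^2 .$$

The average of $\|\mu-\omega\|^2$ and $\|\nu-\omega\|^2$ is $Q+\Delta$, so we must minimize $\Delta$ at fixed $Q$. Fix $h>0$, and let $\lambda=\cosh h$ and $\kappa=\tanh^2(h/2)$. Since $I(\mu,\nu)=\ln4+\Delta-Q$, we have

$$H(\mu,\nu):=I(\mu,\mu)+I(\nu,\nu)+2\lambda I(\mu,\nu)=2(1+\lambda)(\ln4+\Delta-\kappa Q).\tag{5}$$

This is the energy of two species that repel each other more strongly than they repel themselves. It is not convex, so a solution of the saddle point equations need not be the ground state. Rearrangement does not apply directly either, because it raises the two self-energies. We show that polarization nevertheless works *at a minimizer*.

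**Lemma 1.** *$H$ has a minimizer in which $\nu$ lies entirely to the left of $\mu$.*

*Proof.* We first minimize $H$ over pairs of probability measures on the unit circle, with the same kernel $-\ln|z-z'|$. By lower semicontinuity the minimizers form a nonempty compact set. They have finite energy, hence no atoms. Choose one that maximizes $\int\mathrm{Re}\,z\,d(\mu-\nu)$.

Let $\tau$ be the reflection in a line through the origin other than the real axis. Let $D$ be the open half-plane that is bounded by this line and contains $1$. Its Green kernel is $\Gamma(z,z')=\ln(|z-\tau z'|/|z-z'|)$. We write $\Gamma\alpha$ for Green potentials and $\Gamma(\alpha,\sigma)$ for Green energies.

Fix the $\tau$-even parts $\mu_e,\nu_e$. The pairs with these even parts are

$$\mu=\mu_e+\tfrac12(\alpha-\tau\alpha),\qquad\nu=\nu_e-\tfrac12(\sigma-\tau\sigma),$$

where $\alpha,\sigma$ are signed measures on $D$ with $|\alpha|\le2\mu_e$ and $|\sigma|\le2\nu_e$. In these variables

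$$H=H(\mu_e,\nu_e)+\tfrac12\big[\Gamma(\alpha,\alpha)+\Gamma(\sigma,\sigma)-2\lambda\Gamma(\alpha,\sigma)\big].$$

For our minimizer write $\alpha=\alpha_+-\alpha_-$ and $\sigma=\sigma_+-\sigma_-$, and set

$$v_\pm=\Gamma(\alpha_\pm+\lambda\sigma_\mp),\qquad\text{so that}\quad v_+-v_-=\Gamma\alpha-\lambda\Gamma\sigma .$$

Scaling down $\alpha_+$ or $\alpha_-$ on any Borel set is an admissible variation. Hence $v_+\le v_-$ holds $\alpha_+$-almost everywhere, and $v_-\le v_+$ holds $\alpha_-$-almost everywhere.

We now use Kato's inequality in the following form (Theorem 1.1 of [14], applied to $v_2-v_1$). If $v_1,v_2$ are superharmonic and their Riesz measures do not charge sets of zero capacity, then the Riesz measure of $\min(v_1,v_2)$ dominates that of $v_1$ restricted to $\{v_1\le v_2\}$.

The Riesz measure of $\min(v_+,v_-)$ therefore dominates both $\alpha_+$ and $\alpha_-$. As these are mutually singular, it dominates $|\alpha|$. The Riesz decomposition of a nonnegative superharmonic function gives $\Gamma|\alpha|\le\min(v_+,v_-)\le v_+$. This is the first of the inequalities

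$$\Gamma\alpha_-\le\lambda\Gamma\sigma_-,\qquad\Gamma\sigma_-\le\lambda\Gamma\alpha_-\qquad\text{q.e. in }D,$$

and the second follows by exchanging $\alpha$ and $\sigma$.

Replacing $(\alpha,\sigma)$ by $(|\alpha|,|\sigma|)$ changes $H$ by

$$2\int(\Gamma\alpha_--\lambda\Gamma\sigma_-)\,d\alpha_++2\int(\Gamma\sigma_--\lambda\Gamma\alpha_-)\,d\sigma_+\le0,$$

so it produces another minimizer. It also increases $\int\mathrm{Re}\,z\,d(\mu-\nu)$ by $\int(\mathrm{Re}\,z-\mathrm{Re}\,\tau z)\,d(\alpha_-+\sigma_-)$, and this integrand is positive in $D$. Our choice of minimizer forces $\alpha_-=\sigma_-=0$. Thus $\mu\ge\tau\mu$ and $\nu\le\tau\nu$ on $D$, for every such reflection.

Letting the line approach the real axis from both sides shows that $\mu$ and $\nu$ are invariant under conjugation. Such measures correspond to measures on $[0,1]$ through $z=e^{i\theta}$. Since $4|T-T'|=|z-z'||z-\bar z'|$, the interaction on the interval is $\ln4$ plus twice that on the circle. Our pair therefore minimizes $H$ on $[0,1]$.

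The reflection inequalities also make the distribution function of $\mu$ midpoint concave in $\theta\in[0,\pi]$, and that of $\nu$ midpoint convex. So $\mu$ has a nonincreasing density in $\theta$, and $\nu$ has a nondecreasing one. If the two supports overlapped in an interval, both densities would be bounded below on a smaller interval. For a neutral charge $\sigma\ne0$ of bounded density there, $H(\mu+\epsilon\sigma,\nu-\epsilon\sigma)$ would be quadratic in $\epsilon$ with leading coefficient $2(1-\lambda)\|\sigma\|^2<0$. This contradicts minimality. ∎

It remains to find the best ordered pair. We pass to $y=2T-1\in[-1,1]$, which changes $H$ by a constant and leaves neutral energies unchanged. Choose $k\in(0,1)$ with $\pi K/K'=h$, where $K,K'$ are the complete elliptic integrals of moduli $k$ and $k'=\sqrt{1-k^2}$. The function

$$u(z)=\frac hK\int_z^\infty\frac{dt}{\sqrt{(t^2-1)(t^2-k^2)}}$$

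maps the upper half-plane onto the rectangle $u=\xi-i\eta$, $|\xi|<h$, $0<\eta<\pi$. The intervals $\pm[k,1]$ go to the sides $\xi=\pm h$, where $|y|=\mathrm{dn}(K'\eta/\pi,k')$. The gap $[-k,k]$ goes to the side $\eta=\pi$. Define

$$w_\pm(z)=\frac{\sinh\frac{h\pm u(z)}2}{\sinh\frac h2\,\sqrt{z^2-1}} .$$

These boundary values show that $w_+$ is real on $\mathbb R\setminus[k,1]$. It behaves as $1/z$ at infinity and has at worst inverse square root singularities. By Stieltjes inversion, $w_+(z)=\int d\mu_h(y)/(z-y)$ for the probability measure

$$d\mu_h=\frac{2\cosh\frac h2\,\cos\frac\eta2}{\pi\sqrt{1-y^2}}\,dy,\qquad k<y<1.\tag{6}$$

In the same way, $w_-$ is the Cauchy transform of the mirror image $\nu_h$ of $\mu_h$.

**Lemma 2.** *The pair $(\mu_h,\nu_h)$ minimizes $H$, and $Q(\mu_h,\nu_h)=q(h)$.*

*Proof.* Let $\Pi=\mu_h\otimes\mu_h+\nu_h\otimes\nu_h+\lambda(\mu_h\otimes\nu_h+\nu_h\otimes\mu_h)$, a measure of mass $2(1+\lambda)$. The force transmitted across a point $t$ is

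$$F(t)=\iint\frac{\mathbf 1[t\text{ lies strictly between }y\text{ and }y']}{|y-y'|}\,d\Pi(y,y').$$

By Fubini's theorem and the identity $\sinh^2b+\sinh^2b'+2\cosh(b+b')\sinh b\sinh b'=\sinh^2(b+b')$,

$$\int\frac{F(t)\,dt}{(z-t)^2}=\iint\frac{d\Pi(y,y')}{(z-y)(z-y')}=w_+^2+w_-^2+2\lambda w_+w_-=\frac{2(1+\lambda)}{z^2-1}.$$

Hence $F=1+\lambda$ almost everywhere in $(-1,1)$. Since $F$ is lower semicontinuous, $F\le1+\lambda$ everywhere.

Let $(\mu,\nu)$ be the minimizer of Lemma 1. Because both pairs are ordered, a single nondecreasing map $\Phi:[-1,1]\to[-1,1]$ carries $\nu_h$ to $\nu$ and $\mu_h$ to $\mu$. Using $-\ln s\ge1-s$, we find

$$H(\mu,\nu)-H(\mu_h,\nu_h)=-\iint\ln\frac{\Phi(y)-\Phi(y')}{y-y'}\,d\Pi\ \ge\ 2(1+\lambda)-\int F\,d\Phi\ \ge0,$$

since $d\Phi$ has mass at most $2$. This proves minimality.

To compute $Q$, write (6) as $d\mu_h=\rho(\eta)\,d\eta/\pi$. The Fourier series [15]

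$$\frac{k'K'}\pi\,\mathrm{cn}\Big(\frac{K'\eta}\pi,k'\Big)=\sum_{n\ge0}\frac{\cos(n+\frac12)\eta}{\cosh(n+\frac12)h}$$

gives

$$\rho=\frac{2k'K'}\pi\cosh\frac h2\,\cos\frac\eta2\ \mathrm{cn}\Big(\frac{K'\eta}\pi,k'\Big)=1+2\sum_{n\ge1}c_n\cos n\eta .$$

The potential $U=U^{\mu_h-\nu_h}$ is harmonic in the rectangle and odd in $\xi$. Its normal derivative vanishes on the horizontal sides, and $\partial_\xi U=\rho$ on the vertical sides. Therefore

$$U=\xi+2\sum_{n\ge1}c_n\frac{\sinh n\xi}{n\cosh nh}\cos n\eta,$$

and $Q=\frac12\int U\,d\mu_h=q(h)$. ∎

*Proof of Theorem 1 and the Corollary.* Put $\Delta_h=\Delta(\mu_h,\nu_h)$. By (5) and Lemma 2, every pair satisfies

$$\Delta\ge\Delta_h+\kappa(h)\,[Q-q(h)].\tag{7}$$

Applying this to the extremal pairs at $h<h'$ gives

$$\kappa(h)[q(h')-q(h)]\le\Delta_{h'}-\Delta_h\le\kappa(h')[q(h')-q(h)].$$

So $q$ is nondecreasing and $d\Delta_h=\kappa\,dq$. Being real analytic and unbounded, $q$ is strictly increasing.

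Next, $c_n=\mathrm{sech}(nh)/(1-\kappa\tanh^2nh)$ and $\kappa\to0$ as $h\to0$. Riemann sums then give

$$q(0^+)=\int_0^\infty\frac{\tanh x}{x\cosh^2x}\,dx=\sum_{j\ge0}\frac{\pi}{b_j^3}=q_*,\qquad b_j=(j+\tfrac12)\pi .$$

To evaluate the integral, write $\tanh x/\cosh^2x=-\frac12\tanh''x$ and integrate $\tanh x=\sum_j2x/(x^2+b_j^2)$ term by term.

Taking $\mu=\nu=\omega$ in (7) gives $0\le\Delta_h\le\kappa q(h)\to0$ as $h\to0$. Hence $q(h)+\Delta_h=M(q(h))$. Now (7) for $Q>q_*$, and $\Delta\ge0$ for $Q\le q_*$, show that every pair satisfies

$$Q+\Delta\ge M(Q).\tag{8}$$

If $\Psi(x)$ and $\Psi(x')$ are finite, let $\mu,\nu$ attain them. By (3), $Q\ge(x-x')^2/4V$. Since $M$ is increasing, (8) yields (2).

For $Q>q_*$, equality in (8) holds at $(\mu_h,\nu_h)$. For $Q\le q_*$ take

$$\mu,\nu=(1\pm t\,\mathrm{sgn}\cos\theta)\,\omega,\qquad0<t\le1,$$

for which $\Delta=0$ and $Q=t^2\sum_{n\text{ odd}}8/(\pi^2n^3)=t^2q_*$.

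In either case choose $a=U^{\mu-\nu}$, which is continuous because the densities lie in $L^{3/2}$. Let $x=\int a\,d\mu$ and $x'=\int a\,d\nu$. Then $V=x-x'=4Q$, and the left side of (2) is at most $Q+\Delta=M(Q)$. So equality holds in (2).

In the variable $T$ we have $M(q(h))-2q(h)+\ln4=I(\mu_h,\nu_h)$. This lies in $[0,-\ln k]$ and tends to zero as $h\to\infty$, which gives the stated asymptotics.

Under the hypothesis of the Corollary, (4) gives $c=1/V$. Then (2) at $\bar a\pm d$ reads $cd^2\ge M(cd^2)$, which forces $cd^2\le q_*$. For every $0<t\le1$, the statistic constructed above is a multiple of $a_*$, and the trial measures saturate (1). So $a_*$ is Gaussian up to depth $q_*$ on both sides. ∎

We turn to a single tail. The free energy is

$$J(p)=\min_\mu\Big[\|\mu-\omega\|^2+p\int a\,d\mu\Big].$$

The minimizer $\mu_p$ is unique and weakly continuous in $p$. Hence $J$ is concave and $C^1$, with $J'(p)=x(p):=\int a\,d\mu_p$. The function $x(p)$ is nonincreasing, equals $\bar a$ at $p=0$, and tends to $m=\min a$ as $p\to\infty$. Also, $-p$ is a subgradient of the convex function $\Psi$ at $x(p)$. Among probability measures of finite energy, $\mu_p$ is characterized [13] by the existence of a chemical potential $B(p)$ with

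$$2U^{\mu_p}+pa\ge B(p)\ \text{ q.e. on }[0,1],\quad\text{with equality q.e. on supp}\,\mu_p.\tag{9}$$

*Proof of necessity in Theorem 2.* We show that $B$ is concave. Let $p=tp_1+(1-t)p_2$, $\mu=t\mu_{p_1}+(1-t)\mu_{p_2}$ and $S=\mathrm{supp}\,\mu_p$. By (9),

$$2(U^\mu-U^{\mu_p})\ge tB(p_1)+(1-t)B(p_2)-B(p)\quad\text{q.e. on }S.$$

Integrate against the equilibrium measure $\omega_S$ of $S$. The left side becomes $2\int U^{\omega_S}d(\mu-\mu_p)$. This is nonpositive, because $U^{\omega_S}$ takes its maximal value q.e. on $S$. Concavity follows.

Integrating (9) against $\mu_p$ gives $B=2\ln4+2J-pJ'$, so $B''=-p\,x''$ in the sense of distributions. Hence $x(p)$ is convex for $p\ge0$. It therefore decreases strictly as long as it exceeds $m$. Its inverse $p(x)$ is convex on $(m,\bar a]$, and $\Psi'=-p$. ∎

For the converse we need supports of prescribed capacity whose Green functions are uniformly small. Let $S\subset[0,1]$ be a finite union of nondegenerate closed intervals, and put

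$$\gamma(S)=\|\omega_S-\omega\|^2=-\ln(4\,\mathrm{cap}\,S),\qquad g_S=\ln4+\gamma(S)-U^{\omega_S}.$$

The Green function $g_S$ is continuous and vanishes on $S$. On $[0,1]$ it satisfies $0\le g_S\le\ln4+\gamma(S)$, and $V(g_S)=\gamma(S)$ by (3). If $S\subset S'$, then $g_S\ge g_{S'}$, and symmetry of $I$ gives

$$\int g_S\,d\omega_{S'}=\gamma(S)-\gamma(S').\tag{10}$$

**Lemma 3.** *There is a decreasing family of such sets $S(\gamma)$, $\gamma\ge0$, with $\gamma(S(\gamma))=\gamma$ and $g_{S(\gamma)}\le64\gamma$ on $[0,1]$.*

*Proof.* For $j\ge1$, the function $R_j=\sin^2(8^j\theta/2)$ is a polynomial in $T$ of degree $8^j$, and $R_j^{-1}[0,1]=[0,1]$. Define $\delta_j$ by $\ln(4/\delta_j)=2^{j+1}\ln4$, and let $L_j=R_j^{-1}[0,\delta_j]$. Then $g_{L_j}=8^{-j}g_{[0,\delta_j]}\circ R_j$. Hence

$$\gamma(L_j)=8^{-j}\ln(1/\delta_j),\qquad g_{L_j}\le m_j:=8^{-j}\ln(4/\delta_j)=2\cdot4^{-j}\ln4 .$$

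The function $\phi_j=1-g_{L_j}/m_j$ is nonnegative and equals $1$ on $L_j$. It has $\omega$-mean $2^{-j-1}$, and $V(\phi_j)\le1/m_j$. Thus $\phi=(1-\sum_{j\le l}\phi_j)_+$ vanishes on $E_l=L_1\cup\dots\cup L_l$ and has mean at least $1/2$.

The seminorm $\sqrt V$ is the $H^{1/2}$ seminorm on the circle, which does not increase under taking positive parts. So $\sqrt{V(\phi)}\le\sum_{j\le l}m_j^{-1/2}\le2m_l^{-1/2}$. Applying (3) to $\phi$ and $\omega-\omega_{E_l}$ gives the first of the bounds

$$m_l/16\le\gamma(E_l)\le m_l ,$$

and the second follows from $L_l\subset E_l$.

If $E_l\subset S\subset E_{l+1}$, then $g_S\le m_l=4m_{l+1}\le64\gamma(S)$. If $S\subset E_1$, then $\gamma(S)\ge(\ln4)/32$, so $g_S\le33\gamma(S)$.

Finally, consider the chain of sets $E_l\cup(E_{l+1}\cap[0,s])$, with $l\ge0$, $0<s\le1$ and $E_0=\emptyset$, discarding isolated points. Capacity varies continuously along it, so $\gamma$ takes every positive value. Select one set for each value, and put $S(0)=[0,1]$. ∎

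*Proof of sufficiency in Theorem 2.* Invert the given function $p(x)$, and extend the inverse by the value $m$ if its domain is bounded. The result $x(p)$ is convex and continuous on $[0,\infty)$ and tends to $m$. Hence

$$x(p)=m+\int(1-p/s)_+\,d\chi(s)$$

for a positive measure $\chi$ on $(0,\infty)$ of mass $\bar a-m$. Set $\gamma_s=\frac12\int_{(0,s]}t\,d\chi(t)$. By Fubini's theorem,

$$2\int_t^\infty(\gamma_s-\gamma_t)\frac{ds}{s^2}=\chi((t,\infty)),\qquad t\ge0.\tag{11}$$

Let $g_s$ and $\omega_s$ be the Green function and equilibrium measure of $S(\gamma_s)$, and define

$$a=m+2\int_0^\infty g_s\frac{ds}{s^2},\qquad\mu_p=p\int_p^\infty\omega_s\frac{ds}{s^2}.$$

Lemma 3, (11) and dominated convergence show that $a$ is continuous. Its minimum is $m$, because the nested compact sets $S(\gamma)$ have a common point. Its mean is $\bar a$, by (10) and (11).

The probability measure $\mu_p$ has a bounded potential and is carried by $S(\gamma_p)$. Moreover

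$$2U^{\mu_p}+pa=\mathrm{const}+2p\int_0^pg_s\frac{ds}{s^2}.$$

The last integral is nonnegative and vanishes on $S(\gamma_p)$. So (9) holds and $\mu_p$ is the minimizer. By (10) and (11), $\int a\,d\omega_t=m+\chi((t,\infty))$, and therefore

$$\int a\,d\mu_p=m+p\int_p^\infty\chi((t,\infty))\frac{dt}{t^2}=x(p).$$

Thus $\Psi'=-p$ and $\Psi=\psi$ on $(m,\bar a]$. ∎

The same formalism measures the singularity at the end of the Gaussian regime.

*Proof of Theorem 3.* Let $f=\frac12\sum na_n\cos n\theta$. By Privalov's theorem on conjugate functions [16], $f\in C^{r-1}$ on the circle. It is nonzero with mean zero, so $p_c=1/\max f$ is positive and finite. Since $2U^{f\omega}=a-\bar a$, completing the square gives

$$J(p)-J_0(p)=\min_\mu\|\mu-(1-pf)\omega\|^2.\tag{12}$$

This vanishes for $0\le p\le p_c$.

Put $s=\min(2,r-1)$, $p=p_c+\epsilon$ and $\ell=\epsilon^{1/s}$. Below, $c$ and $C$ are positive constants independent of $\epsilon$. At a maximum $\theta_0$ we have $f\ge\max f-C|\theta-\theta_0|^s$. Hence $1-pf\le-c\epsilon$ on a $\theta$-interval of length $c\ell$.

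A tent function $\phi$ of height one on this interval has $V(\phi)\le C$, by scale invariance of the $H^{1/2}$ seminorm. It also has $\int\phi\,d[\mu-(1-pf)\omega]\ge c\epsilon\ell$ for every $\mu\ge0$. By (3), the right side of (12) is at least $c\epsilon^2\ell^2=c\epsilon^{2+2/s}$, as claimed.

For optimality, choose $a$ so that $f=\mathrm{const}-|\cos\theta|^s$. For $s=2$ this is a multiple of the shot noise. For $s<2$, Privalov's theorem gives $a\in C^{1+s}$ as a function of $\theta$. Near $\theta=0$ and $\theta=\pi$ this function is smooth and even, hence smooth in $T$. So $a\in C^r[0,1]$.

Now $1-pf\ge-C\epsilon$ everywhere. It is negative only within distance $C\ell$ of $\theta=\pi/2$, and it exceeds $\epsilon$ beyond a larger multiple of $\ell$. We can therefore make $(1-pf)\omega$ nonnegative by adding a neutral charge of density $O(\epsilon)$ on an interval of length $O(\ell)$ around $T=1/2$. Neutrality allows its energy to be computed with the kernel $-\ln(|T-T'|/\ell)$, which gives $O(\epsilon^2\ell^2)$. This matches the lower bound. ∎

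To summarize, for two identical ideal leads and at order $N^2$, convexity of the slope is the only restriction on one tail of a continuous linear statistic. The two tails together obey the optimal inequality (2), which comes from the ground state of a two-species Coulomb gas and stops every centred Gaussian window at depth $7\zeta(3)/\pi^2$. For smooth statistics, the transition that ends the window cannot be weaker than the one found for conductance and shot noise. A full description of the *pairs* of tails that can occur together remains open.

---

[1] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997); Phys. Rev. Lett. **70**, 1155 (1993).

[2] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997). For general reference measures see R. J. Berman, arXiv:1811.10249. The empirical measure of the $T_i$ satisfies a large deviation principle with speed $\beta N^2/2$ and rate $I(\mu,\mu)-\ln4$; the formula for $\Psi$ follows by contraction.

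[3] P. Vivo, S. N. Majumdar and O. Bohigas, Phys. Rev. Lett. **101**, 216809 (2008), arXiv:0809.0999.

[4] P. Vivo, S. N. Majumdar and O. Bohigas, Phys. Rev. B **81**, 104202 (2010); K. Damle, S. N. Majumdar, V. Tripathi and P. Vivo, Phys. Rev. Lett. **107**, 177206 (2011); F. D. Cunden, P. Facchi and P. Vivo, arXiv:1502.06640.

[5] S. N. Majumdar and G. Schehr, J. Stat. Mech. (2014) P01012, Sec. 4.2.

[6] A. Valov, B. Meerson and P. V. Sasorov, arXiv:2311.05384.

[7] K. Johansson, Bull. Sci. Math. **112**, 257 (1988).

[8] V. Al. Osipov and E. Kanzieper, Phys. Rev. Lett. **101**, 176804 (2008).

[9] A. Baernstein II and B. A. Taylor, Duke Math. J. **43**, 245 (1976).

[10] R. J. McCann, Adv. Math. **128**, 153 (1997). For logarithmic energies see M. Ledoux and I. Popescu, J. Funct. Anal. **257**, 1175 (2009).

[11] B. Eynard and C. Kristjansen, Nucl. Phys. B **466**, 463 (1996).

[12] V. S. Buyarov and E. A. Rakhmanov, Sb. Math. **190**, 791 (1999). For applications to phase transitions see A. Martínez-Finkelshtein, R. Orive and E. A. Rakhmanov, arXiv:1302.3647.

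[13] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997), Chaps. I and II.

[14] H. Brezis and A. C. Ponce, C. R. Acad. Sci. Paris, Ser. I **338**, 599 (2004).

[15] *NIST Digital Library of Mathematical Functions*, Eq. 22.11.2.

[16] A. Zygmund, *Trigonometric Series*, Vol. I (Cambridge University Press, 1959), Chap. III. Conjugation preserves every Hölder class of non-integer order.
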